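# NEST: Average-Linkage Clustering with Fixed Additive Error in O(log log n · log log log n) Rounds and Near-Linear Memory per Machine

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The cost of distributed Agglomerative Hierarchical Clustering (AHC) is governed by its number of communication rounds. For average linkage, exact algorithms that merge mutual nearest neighbors can need linearly many rounds, and the best published worst-case bounds for approximate algorithms are polylogarithmic. We present NEST, a randomized algorithm based on nested random partitions. Given $n$ items with arbitrary distances in $[0,1]$ and a fixed $\varepsilon>0$, NEST computes a complete average-linkage dendrogram in which every merged pair is within an additive $\varepsilon$ of the closest current pair. It takes $O(\log\log n\cdot\log\log\log n)$ expected rounds with $O(n\log n)$ words per machine. With $n^{1+\delta}$ words per machine, for fixed $\delta>0$, it takes $O(1)$ expected rounds. Total memory is linear in the input, local computation is polynomial, and degrees and cluster sizes are unrestricted. For similarity graphs and for metrics, NEST achieves multiplicative error $1+\varepsilon$ with the same number of rounds for each factor of two in the range of similarities or distances.

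## 1 INTRODUCTION

Average-linkage AHC starts from singletons and repeatedly merges the two clusters of smallest average distance. It stops when all distances exceed a threshold $\theta$. Wang, Narasayya, He and Chaudhuri [1] use it to deduplicate hundreds of millions of records. They identify iterations and the accompanying data shuffle as the main costs of a distributed implementation.

Their algorithm, PACk, performs many dependent merges inside each partition. On metric inputs, with large enough partitions, it needs at most $\lceil len_{max}/2\rceil$ iterations, where $len_{max}$ is the longest chain of dependencies among merges. That chain can have length $\Omega(n)$ [3]. They also show that one iteration suffices when the duplicate groups are small and have no edges between them. Inputs with edges across groups lie outside their cost model. This leaves a basic question: *can partition-based merging finish in very few rounds on every input?*

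Some relaxation appears necessary, since exact average linkage is P-complete [4]. The usual relaxation allows any nearly closest pair to merge. ParHAC [4] achieves this in $O(\log^4 n)$ parallel depth. Even for one narrow range of similarities, its analysis gives $O(\log n)$ outer rounds with $O(\log n)$ inner rounds each.

Two obstacles stand in the way of a much smaller bound. First, a cluster may double in size $\log n$ times at the same distance, and every doubling changes which pairs may merge. Second, far pairs cannot simply be discarded, because they contribute to later averages.

The contributions of this paper are as follows.

1. We prove that **nested random partitioning** overcomes the first obstacle. A machine merges greedily inside small random blocks, then inside random unions of 16 blocks, and so on. In expectation, every level shrinks a potential that covers all pairs, including pairs on different machines. The proof requires no stability or concentration property of the greedy procedure.
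2. We show how to **discard far pairs** while losing very little accuracy. This overcomes the second obstacle.
3. For fixed additive error on distances in $[0,1]$, we obtain $O(\log\log n\cdot\log\log\log n)$ expected rounds with near-linear memory per machine, and $O(1)$ expected rounds with memory $n^{1+\delta}$. The same bounds hold per scale for multiplicative error on similarity graphs and metrics (Theorem 1).

The problem contains bipartite maximal matching as a special case. Our near-linear-memory bound is within a factor $O(\log\log\log n)$ of the best bound we know for that case [10].

Section 2 gives background and Section 3 describes NEST. Section 4 contains the proofs. Section 5 discusses the scope of the result, Section 6 reviews related work, and Section 7 concludes.

## 2 BACKGROUND

### 2.1 Average Linkage

There are $n\ge16$ items with a symmetric, nonnegative distance $d$. The input is a list $W$ of pairs with their distances. For disjoint clusters $A$ and $B$, $d(A,B)$ is the mean of $d$ over $A\times B$. Logarithms are binary unless written $\ln$.

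Suppose that $A$ and $B$ are unions of the clusters present at some earlier time. For an earlier cluster $u$, let $r(u)$ be $|u|$ divided by the size of the cluster that now contains it. Then

$$d(A,B)=\sum_{u\subseteq A,\ v\subseteq B} r(u)\,r(v)\,d(u,v),\tag{1}$$

and the coefficients sum to 1. So, under arbitrary merges, the smallest distance never decreases. Likewise, for any $\tau$, the number of cluster pairs at distance at most $\tau$ never increases.

### 2.2 Approximate AHC

Let $0<\varepsilon\le1$. At any time, let $\mu$ be the minimum of $\theta$ and the smallest distance between current clusters. An **$\varepsilon$-run** is a sequence of merges that satisfies the requirement in Table 1 at every merge and ends with all distances greater than $\theta$.

**Table 1: The three settings.** The quantity $\Gamma$ counts scales. The last two columns are used by the algorithm.

| Setting | Input | Requirement to merge $A,B$ | $\Gamma$ | $f_0$ | $\Delta(f)$ |
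|---|---|---|---|---|---|
| Additive | $d\in[0,1]$, $0\le\theta\le1$ | $d(A,B)\le\mu+\varepsilon$ | $1$ | $0$ | $\varepsilon$ |
| Similarity | $d\in[0,1]$, $0\le\theta<1$ | $1-d(A,B)\ge\frac{1-\mu}{1+\varepsilon}$ | $1+\log\frac1{1-\theta}$ | $0$ | $\varepsilon(1-f)/2$ |
| Metric | a metric with smallest distance $d_0>0$, $\theta\ge d_0$ | $d(A,B)\le(1+\varepsilon)\mu$ | $1+\log\frac{\theta}{d_0}$ | $d_0$ | $\varepsilon f$ |

In the first two settings, unlisted pairs have distance 1 and no triangle inequality is assumed. In the third, $W$ lists all pairs. The additive setting with $\theta=1$ asks for the whole dendrogram. The similarity setting is the approximation notion of [4], applied to similarities $1-d$ and stopped at a threshold.

### 2.3 Distributed Model

We use the Massively Parallel Computation (MPC) model [13]. In one round, each machine computes locally and then sends and receives at most as many words as its memory holds. A word holds an identifier, a count or a sum of distances. With $\Omega(n)$ words per machine, sorting, joins and aggregations on $O(n^2)$ records take $O(1)$ rounds [14]. In particular, all cluster distances can be recomputed in $O(1)$ rounds after any batch of merges.

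## 3 NEST ALGORITHM FOR DISTRIBUTED AHC

### 3.1 Intuition

Suppose that we split the clusters into random groups and merge within each group until no close pair remains there. Many close pairs may survive across groups. On a bipartite input, for instance, one group may leave only left clusters unmerged and another only right clusters.

Nevertheless, a constant fraction of the work gets done. Two close clusters cannot both stay essentially unchanged when they share a group. On average, learning that a cluster shares a group with one particular neighbor says little about whether it stays unchanged. So a typical close pair survives with probability at most about $1/2$, whether or not it shares a group.

One constant factor per round would lead to logarithmically many rounds. NEST avoids this by forming each new group as a union of previous groups. Then logarithmically many steps take place inside the same machine, with no communication between them.

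### 3.2 Overview

Let each machine have $O(\kappa n)$ words of memory. Let $K$ be the least positive integer with $n^{(7/8)^{K-1}}\le\kappa$, and put

$$\beta=\varepsilon/1000,\qquad t=\lceil\ln(4K)/\beta\rceil .$$

Algorithm 1 works in *stages*. A stage begins with all distances at least $f$. It merges only pairs at distance at most $f+\Delta$, and it ends with all distances above $f+\Delta/4$. It consists of $K$ *phases*. Each phase begins with at most $nD$ pairs at distance at most $\tau$. It reduces $D$ polynomially and lowers $\tau$ slightly.

```
Algorithm 1: NEST
f ← f0
while f ≤ θ do                                    // one stage
    Δ ← Δ(f)
    if the setting is additive and f + ε ≥ 1 then
        merge all clusters in any order and stop
    for j = 0, ..., K−1 do                        // one phase
        τ ← f + Δ/2 − jΔ/(4K);   D ← n^((7/8)^j)
        repeat t times: Sparsify(τ, D)            // Algorithm 2
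    f ← f + Δ/4
```

### 3.3 Merging within a Block

Fix a call to Sparsify$(\tau,D)$. The clusters present at its start are called **atoms**. Let $H$ be the graph that joins two atoms when their distance is at most $\tau$. The call uses only $H$ and the sizes of the atoms.

**Definition 1 (Gap).** For distinct clusters $A$ and $B$ during the call, the *gap* $g(A,B)$ is the fraction of item pairs in $A\times B$ whose atoms are not adjacent in $H$. The pair is *near* if $g(A,B)\le\beta$.

Gaps satisfy the averaging identity (1). A machine can therefore maintain all gaps among its clusters from their sizes and the list of pairs with gap below 1.

To **close** a set of clusters, we repeatedly merge two of them with gap at most $4\beta$ until no such pair remains. We always take the first eligible pair in a fixed order.

### 3.4 Partitioning

For $D>\kappa$, let $N_0$ be the largest power of 16 that is at most $D^{3/4}$. Let $k$ be the smallest power of 16 that is at least $D^{1/2}$, and let $L=\log_{16}(N_0/k)$.

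```
Algorithm 2: Sparsify(τ, D)
build the graph H on the current clusters
if D ≤ κ then close all clusters on one machine and return
repeat ⌈25/β⌉ times                               // one pass
    put each cluster in one of N0 blocks, uniformly and independently
    repeat L times                                // one level
        split the blocks uniformly at random into groups of 16
        close the clusters of each group; each group becomes a block
if a partition overflowed, or more than 24·n·D^(3/4) pairs are near then
    undo the merges of this call and start it again
```

The $k$ blocks at the end of a pass are its **partitions**. The random groupings do not depend on the data, so they are all drawn when the pass begins. Each partition is then sent to one machine, together with its internal pairs of gap below 1. That machine carries out all $L$ levels, so a pass takes $O(1)$ rounds.

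A partition *overflows* if it has more than $\kappa n$ such pairs. This is checked before the partition is sent, and an overflow ends the attempt.

## 4 ANALYSIS OF CORRECTNESS AND PERFORMANCE

This section proves the main theorem.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds whenever $\kappa\ge(C\varepsilon^{-1}\log\log n)^8$. In each setting of Table 1, the output of NEST is always an $\varepsilon$-run. NEST uses $O(\kappa n)$ words per machine, $O(n+|W|)$ words in total, and polynomial local time per round. Its expected number of rounds is*

$$O\big(\Gamma\,\varepsilon^{-3}K\log(2K)\big).$$

*For fixed $\varepsilon$ and large $n$, this is $O(\Gamma\log\log n\cdot\log\log\log n)$ when $\kappa=\log n$. It is $O(\Gamma)$ when $\kappa=n^\delta$ for a fixed $\delta>0$.*

Running $O(\log n)$ independent copies and keeping the first to finish gives the same round bound with high probability. This multiplies the total memory by $O(\log n)$.

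We have $K=O(\log\log n)$. So we may choose $C$ such that

$$\kappa\ge16^{32},\qquad \kappa\ge(24t)^8,\qquad(\kappa-1)^2\ge12\lceil25/\beta\rceil.\tag{2}$$

Section 4.1 shows that all merges are permitted. Section 4.2 bounds the number of near pairs. Section 4.3 turns that bound into one on true distances, and Section 4.4 completes the proof.

### 4.1 Correctness of Merges

**Lemma 1.** *Every merge made by Sparsify in the stage with parameter $f$ has $d(A,B)\le f+\Delta(f)$.*

*Proof.* Let $\rho=4\beta=\varepsilon/250$. The merge has gap at most $\rho$, and $\tau\le f+\Delta/2$.

*Additive setting.* We have $d(A,B)\le\tau+\rho\le f+\varepsilon$.

*Similarity setting.* We have

$$1-d(A,B)\ge(1-\rho)(1-\tau)\ge(1-f)-\Delta/2-\rho(1-f)\ge1-f-\Delta .$$

*Metric setting.* Here nonadjacent atoms can be very far apart, so we must bound their contribution. Let $h$ be the hop distance in $H$. Averaging the triangle inequality shows that it also holds for clusters (cf. [1, Theorem 4]). Hence $d(a,b)\le\tau\,h(a,b)$ for distinct atoms $a$ and $b$. Below, random atoms of a cluster are drawn with probability proportional to size.

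Let $Z$ be an atom or a cluster formed in this call. It is connected in $H$. Any two distinct atoms of $Z$ were joined by exactly one merge, which had gap at most $\rho$. So two independent random atoms of $Z$ are at hop distance at least 2 with probability at most $\rho$. We can therefore choose a *center* atom $c_Z$ in $Z$ such that

$$\Pr_{a\in Z}[h(a,c_Z)\ge2]\le\rho .$$

Consider a merge of $A$ and $B$ with $|A|\ge|B|$, and independent random atoms $a\in A$ and $b\in B$. With probability at least $1-3\rho$, all of $h(c_A,a)$, $h(a,b)$ and $h(b,c_B)$ are at most 1. Thus $h(c_A,c_B)\le3$. Also, with probability at least $1-\rho-2\rho$, the atom $a$ is within one hop of both $c_A$ and $c_{A\cup B}$. Thus $h(c_A,c_{A\cup B})\le2$. The centers of a child and its parent are therefore at most 5 hops apart.

Define

$$T(Z)=\mathbb E_{a\in Z}\big[h(a,c_Z)\,\mathbf 1\{h(a,c_Z)\ge2\}\big],$$

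and let $T$ be its maximum over all $Z$. Fix $Z$, and consider its merge tree with atoms as leaves. Call a descendant $Y$ *remote* if $h(c_Y,c_Z)\ge3$.

- The maximal remote descendants are disjoint. Each has $h(c_Y,c_Z)\le7$, because its parent is not remote.
- Atoms within one hop of such a $c_Y$ are at least two hops from $c_Z$. So these descendants hold at most a fraction $\rho/(1-\rho)\le2\rho$ of $Z$.
- On each of them, the mean of $h(a,c_Z)$ is at most $7+1+T$.
- Every other atom has $h(a,c_Z)\le2$, because an atom is its own center.

Hence $T\le2\rho+2\rho(8+T)$, which gives $T\le19\rho$.

Return to a merge of $A$ and $B$. When $a$ and $b$ are nonadjacent, use $h(a,b)\le h(a,c_A)+3+h(c_B,b)$. This yields

$$\mathbb E\,h(a,b)\le1+5\rho+2T\le1+43\rho\le1+\varepsilon/5 .$$

Therefore $d(A,B)\le(1+\varepsilon/5)(1+\varepsilon/2)f\le(1+\varepsilon)f$. ∎

### 4.2 Number of Near Pairs

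**Theorem 2.** *Suppose that $D\le n$ and that $H$ has at most $nD$ edges. Then Sparsify$(\tau,D)$ takes $O(1/\varepsilon)$ expected rounds and leaves at most $24nD^{3/4}$ near pairs. If $D\le\kappa$, it leaves none.*

The idea is to track two quantities. One measures how many pairs have a small gap. The other measures how unevenly those pairs are spread over the blocks.

For distinct clusters $u$ and $v$, define the *score*

$$\ell(u,v)=\max\Big(0,\ 1-\frac{g(u,v)}{2\beta}\Big).$$

A near pair has score at least $1/2$. When there are $N$ blocks, define

$$a_{u,Q}=\sum_{v\in Q,\ v\ne u}\ell(u,v),\qquad M=\sum_{\{u,v\}}\ell(u,v),\qquad \Lambda=\sum_u\Big(N\sum_Q a_{u,Q}^2\Big)^{1/2}.$$

Here $Q$ ranges over the blocks. Note that $\sum_u\sum_Qa_{u,Q}=2M$.

Consider one level. We write $u,v$ for clusters before it and $A,B$ for clusters after it, with $r(u)$ as in (1). Call $u$ **stalled** if $r(u)>1-\beta$.

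**Lemma 2.**

*(a) For distinct $A$ and $B$, $\ \ell(A,B)\le\sum_{u\subseteq A,\,v\subseteq B}r(u)r(v)\,\ell(u,v)$.*

*(b) If $u$ and $v$ are in the same group and $\ell(u,v)>0$, then they are not both stalled.*

*Proof.* Gaps satisfy (1), and the score is a convex function of the gap. This proves (a).

For (b), suppose that both are stalled. Each holds more than half of its new cluster, so they lie in different clusters $A$ and $B$. Then

$$g(A,B)\le g(u,v)+1-r(u)r(v)<2\beta+2\beta .$$

This is impossible, because the group has been closed. ∎

The next lemma is the core of the analysis.

**Lemma 3.** *Fix any clusters, arranged in $N$ blocks, where $N$ is a multiple of 16. Let $M'$ and $\Lambda'$ be the values after one level. Then*

$$\mathbb E\,M'\le\Big(1-\frac\beta2\Big)M+\frac{\beta}{15}\Lambda,\qquad \mathbb E\,\Lambda'\le2M+\frac14\Lambda .$$

*Consequently, $\Phi=M+\beta\Lambda/8$ satisfies $\mathbb E\,\Phi'\le(1-\beta/4)\Phi$.*

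*Proof.* Two given blocks are grouped together with probability $\pi=15/(N-1)$. Since $N\ge16$, we have $15/N\le\pi\le16/N$.

*The bound on $M'$.* Let $s_u$ be the indicator that $u$ is stalled. Unless both $u$ and $v$ are stalled, $r(u)r(v)\le1-\beta$. By Lemma 2(a),

$$M'\le(1-\beta)M+\beta\sum_{\{u,v\}}\ell(u,v)\,s_us_v.\tag{3}$$

By Lemma 2(b), pairs in the same block contribute nothing to the last sum.

For $u$ in block $P$ and a block $Q\ne P$, put

$$x_u=\mathbb E\,s_u,\qquad y_{u,Q}=\mathbb E[s_u\mid P\text{ and }Q\text{ are grouped together}].$$

Let $v\in Q$ have $\ell(u,v)>0$. Lemma 2(b) gives $y_{u,Q}+y_{v,P}\le1$. Hence

$$\mathbb E\,s_us_v\le\frac{x_u+x_v}2\le\frac12+\frac{x_u-y_{u,Q}}2+\frac{x_v-y_{v,P}}2 .$$

Multiply by $\ell(u,v)$ and sum over all such pairs. Writing $P(u)$ for the block of $u$, we obtain

$$\mathbb E\sum_{\{u,v\}}\ell(u,v)s_us_v\le\frac M2+\frac12\sum_u\sum_{Q\ne P(u)}a_{u,Q}\,(x_u-y_{u,Q}).\tag{4}$$

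Fix $u$. For $Q\neq P(u)$, let $I_Q$ indicate that $Q$ is grouped with $P(u)$. Let $X=\sum_{Q\ne P(u)}a_{u,Q}I_Q$. The $I_Q$ describe a sample without replacement, so their pairwise covariances are at most 0. The coefficients are nonnegative, so

$$\operatorname{Var}X\le\pi\sum_Qa_{u,Q}^2 .$$

Moreover, $\operatorname{Cov}(s_u,I_Q)=\pi(y_{u,Q}-x_u)$ and $\operatorname{Var}s_u\le1/4$. By the Cauchy–Schwarz inequality,

$$\sum_{Q\ne P(u)}a_{u,Q}(x_u-y_{u,Q})=-\frac{\operatorname{Cov}(s_u,X)}{\pi}\le\frac12\Big(\frac1\pi\sum_Qa_{u,Q}^2\Big)^{1/2}\le\frac1{2\sqrt{15}}\Big(N\sum_Qa_{u,Q}^2\Big)^{1/2}.$$

So the right side of (4) is at most $M/2+\Lambda/(4\sqrt{15})\le M/2+\Lambda/15$. Substituting in (3) proves the first inequality.

*The bound on $\Lambda'$.* For a group $G$, put $b_{u,G}=\sum_{Q\in G}a_{u,Q}$. By Lemma 2(a), the values after the level satisfy $a'_{A,G}\le\sum_{u\subseteq A}b_{u,G}$. The triangle inequality for the Euclidean norm gives

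$$\Lambda'\le\sum_u\Big(\frac N{16}\sum_Gb_{u,G}^2\Big)^{1/2}.$$

Expanding the squares,

$$\mathbb E\sum_Gb_{u,G}^2\le\sum_Qa_{u,Q}^2+\pi\Big(\sum_Qa_{u,Q}\Big)^2 .$$

Now apply Jensen's inequality, the bound $\pi N/16\le1$, and $\sqrt{x+y}\le\sqrt x+\sqrt y$. This gives

$$\mathbb E\,\Lambda'\le\frac\Lambda4+\sum_u\sum_Qa_{u,Q}=\frac\Lambda4+2M .$$

*The potential.* Combining the two bounds,

$$\mathbb E\,\Phi'\le\Big(1-\frac\beta4\Big)M+\Big(\frac8{15}+\frac14\Big)\frac{\beta\Lambda}8\le\Big(1-\frac\beta4\Big)\Phi .\qquad∎$$

Now we can prove Theorem 2.

*Proof of Theorem 2.* If $D\le\kappa$, then $H$ fits on one machine, and closing leaves no near pair. Assume $D>\kappa$. We first analyze one attempt as if machines had unlimited memory, and then bound the probability of an overflow.

*One pass.* Condition on the clusters at the start of the pass, and let $M_u=\sum_{v\ne u}\ell(u,v)$. Scores are at most 1, so the random assignment to $N_0$ blocks gives

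$$\mathbb E\sum_Qa_{u,Q}^2\le M_u+M_u^2/N_0 .$$

There are at most $n$ clusters, and $\sqrt{N_0M_u}\le(N_0+M_u)/2$. Therefore

$$\mathbb E\,\Lambda\le\sum_u\big(\sqrt{N_0M_u}+M_u\big)\le nN_0/2+3M .$$

So before the first level, $\mathbb E\,\Phi\le(1+3\beta/8)M+\beta nN_0/16$.

The grouping at each level is independent of the clusters and blocks that precede it. We may thus apply Lemma 3 $L$ times. The expected total score after the pass is at most

$$e^{-\beta(L-2)/4}M+\beta nD^{3/4}/16 .$$

We have $L\ge\frac14\log_{16}D-2$. Since $D\ge16^{32}$, it follows that $L-2\ge\frac18\log_{16}D\ge(\ln D)/25$. The factor in front of $M$ is therefore at most $D^{-\beta/100}$.

*All passes.* Initially $M$ is the number of edges of $H$, which is at most $nD$. After $\lceil25/\beta\rceil$ passes,

$$\mathbb E\,M\le nD^{3/4}+\tfrac{26}{16}\,nD^{3/4}\le3nD^{3/4}.$$

With probability at least $3/4$, $M\le12nD^{3/4}$. In that case there are at most $24nD^{3/4}$ near pairs.

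*Overflow.* At the start of a pass, the pairs with gap below 1 form a graph with at most $nD$ edges and maximum degree at most $n$. Its vertices go to the $k$ partitions uniformly and independently, and $\sqrt D\le k\le n$. The number of edges inside a given partition has mean at most $nD/k^2\le n$. Its variance is at most

$$\frac{nD}{k^2}+\frac{\sum_u\deg(u)^2}{k^3}\le n+\frac{2n^2D}{k^3}\le\frac{3n^2}k .$$

By Chebyshev's inequality and a union bound over partitions, the pass overflows with probability at most $3/(\kappa-1)^2$. By (2), some pass overflows with probability at most $1/4$.

Each attempt therefore succeeds with probability at least $1/2$, and it takes $O(1/\varepsilon)$ rounds. ∎

### 4.3 From Gaps to Distances

Theorem 2 does not yet bound the number of pairs at small distance. A pair can have a large gap although its nonadjacent atoms are only slightly farther apart than $\tau$. We do know that those atoms are farther apart than $\tau$. Using this lower bound repeatedly pushes almost all distances up toward $\tau$ at a geometric rate.

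**Lemma 4.** *Suppose that a phase starts with all distances at least $f$ and with at most $nD$ pairs at distance at most $\tau$. Then Theorem 2 applies to each of its calls. The phase ends with at most $nD^{7/8}$ pairs at distance at most $\tau-\Delta/(4K)$, and with none if $D\le\kappa$.*

*Proof.* By (1), the number of pairs at distance at most $\tau$ does not increase. So Theorem 2 applies to all $t$ calls.

For the analysis, we mark some pairs. Initially none is marked. After call $i$, mark $\{A,B\}$ if either of the following holds:

- the pair is near at the end of call $i$;
- some pair $u\subseteq A$, $v\subseteq B$ was marked after call $i-1$.

An old marked pair gives rise to at most one new one. So at most $24t\,nD^{3/4}$ pairs are marked at the end. If $D>\kappa$, this is at most $nD^{7/8}$ by (2). If $D\le\kappa$, no pair is ever marked.

We claim that after call $i$, every unmarked pair satisfies

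$$d(A,B)\ge\tau-(1-\beta)^i\Delta/2.\tag{5}$$

For $i=0$ this holds because $\tau-\Delta/2\le f$. Let $\{A,B\}$ be unmarked after call $i\ge1$. Every pair of atoms $u\subseteq A$, $v\subseteq B$ of that call was unmarked, so it satisfies (5) for $i-1$. Since $\{A,B\}$ is not near, atom pairs at distance above $\tau$ have total coefficient more than $\beta$ in (1). This proves (5) for $i$.

Finally, $(1-\beta)^t\le1/(4K)$. So every unmarked pair ends at distance at least $\tau-\Delta/(8K)$, which exceeds $\tau-\Delta/(4K)$. ∎

### 4.4 Number of Rounds

*Proof of Theorem 1.* We show by induction that each stage starts with all distances at least $f$. This is true for $f=f_0$. The first phase of a stage has $D=n$, so the hypothesis of Lemma 4 holds trivially. The conclusion for each phase gives the hypothesis for the next. The last phase has $D\le\kappa$, so it leaves no pair at distance at most

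$$f+\Delta/2-K\cdot\Delta/(4K)=f+\Delta/4 .$$

This completes the induction. When the loop ends, all distances exceed $\theta$.

Order the merges by stage, call and pass. Within a pass, list the merges of one partition after another. Throughout a stage we have $\mu\ge f$, by (1) and because $f\le\theta$. By Lemma 1, every merge of the stage has distance at most $f+\Delta(f)$. The same holds for the arbitrary final merges in the additive setting, where $1\le f+\varepsilon$. This gives each requirement in Table 1. For similarities we use $1-\varepsilon/2\ge1/(1+\varepsilon)$. Hence the output is an $\varepsilon$-run.

There are $O(\Gamma/\varepsilon)$ stages, each with $Kt=O(\varepsilon^{-1}K\log(2K))$ calls. Whatever the earlier history, a call takes $O(1/\varepsilon)$ expected rounds. This gives the round bound.

In the first two settings $\tau<1$, and in the third all pairs are listed. So every edge of $H$, and every pair with gap below 1, contains a listed pair. The data held at any time therefore occupy $O(n+|W|)$ words. A partition that is sent has $O(\kappa n)$ words, and closing its blocks takes polynomial time. ∎

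## 5 SCOPE OF THE RESULT

**Relation to maximal matching.** Take a bipartite graph. Give its edges distance 0 and all other pairs distance 1. Use the additive setting with $\theta=0$ and $\varepsilon<1/2$. A merged edge is at distance at least $1/2$ from every singleton and from every other merged edge. Every $\varepsilon$-run therefore outputs a maximal matching. An algorithm with $o(\log\log n)$ rounds and near-linear memory would thus improve on [10] for bipartite graphs.

**Meaning of the approximation.** As in [4, 5], each merge is compared with the best merge available at that time. The resulting tree need not resemble the exact dendrogram.

There is one simple case in which the run is exact. Suppose that all distances and $\theta$ are multiples of $1/q$, and that all output clusters have at most $z$ items. Then $d(A,B)$ and $\mu$ are either equal or differ by at least $1/(qz^4)$. An additive run with $\varepsilon<1/(qz^4)$ is then an exact run for some way of breaking ties.

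**Memory and constants.** NEST needs more than $n$ words per machine. This is about one row of a full distance matrix, but far more than PACk's partitions use. The theorem is informative when the list of pairs is much longer than the list of items. The constants are large and have not been optimized. We report no experiments and claim no practical speed-up.

## 6 RELATED WORK

Exact distributed algorithms merge mutual nearest neighbors [2, 3], and PACk [1] performs dependent merges of this kind within partitions. Two of our ideas come from PACk: doing many dependent merges per shuffle, and representing omitted pairs by a common lower bound. Lemma 4 applies the second idea repeatedly. Exact average linkage is P-complete [4], and it is CC-hard even on trees [7].

Approximate average linkage on graphs has a nearly linear-time algorithm [5] and a polylogarithmic-depth algorithm [4]. Both use the fact that a cluster's similarities change little until its size grows by a factor $1+\varepsilon$. Lemma 2(b) rests on the same observation, and our stages play the role of the layers of [4]. ParHAC [4] is a nearly work-efficient shared-memory algorithm and needs no large local memory, so our improvement over it concerns rounds only. TeraHAC [6] combines approximate merges with graph partitioning and takes few rounds in experiments. Polylogarithmic depth is also known for approximate centroid and Ward's linkage in low dimension [8]. Affinity clustering [15], SCC [16] and matching-based hierarchies [17] have guarantees of other kinds.

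Random vertex partitioning for round compression is due to Czumaj et al. [9]. It leads to $O(\log\log n)$ rounds for approximate matching [18], maximal matching [10] and approximate $b$-matching [11]. Filtering gives maximal matching in a constant number of rounds with memory $n^{1+\delta}$ [12]. We take from this literature the scheme of reducing the density polynomially until the graph fits on one machine.

The closest result to Theorem 2 is the degree reduction of Behnezhad, Hajiaghayi and Harris [10]. They prove concentration across partitions using Lipschitz and query-complexity properties of random greedy matching. We know of no such properties for repeated cluster merging. Nesting the partitions lets Lemma 3 proceed with only the two properties in Lemma 2.

## 7 CONCLUSION

With fixed additive error on distances in $[0,1]$, average linkage takes $O(\log\log n\cdot\log\log\log n)$ expected rounds with near-linear memory per machine. It takes a constant expected number with memory $n^{1+\delta}$. Neither the length of dependency chains nor the size of duplicate groups enters these bounds. We leave open whether the factor $\log\log\log n$ can be removed, and whether the linear dependence on the number of scales is necessary for multiplicative error.
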